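# Reversely Degraded Relays Can Help Several Sources: Sum-Capacity Theorems for Multiple-Access Relay Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—With one source, a relay that hears only a degraded copy of the destination's signal gains nothing by listening. The same has been asserted for the multiple-access relay channel (MARC). We disprove this and study what such a relay can do for $K\ge2$ independent sources without feedback. In our main theorem, the relay and the destination hear a modulo-$q$ sum of the sources, in parallel with an arbitrary finite channel controlled by the relay. For every sufficiently large prime $q$, the sum capacity equals the cut-set bound, in which the relay symbol may depend on the *current* source symbols. The code uses secure computation, although no secrecy is required. We also show that (i) the cut-set bound on the sum rate is tight in the high-power limit for Gaussian channels whose nonzero gains the relay selects from a finite set, (ii) in that limit, a relay that only flips signs comes within 1.07 bits of full source cooperation, (iii) listening multiplies the sum capacity by at most $K$, and this factor is sharp, (iv) listening is guaranteed to be useless exactly for those finite source-to-relay channels that factorize.

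## I. INTRODUCTION

Cover and El Gamal [1, Theorem 2] proved that a constant relay symbol achieves the capacity of a reversely degraded relay channel. The MARC was introduced in [2], and relaying strategies for it were developed in [3]. In [4], decode-and-forward was shown to meet the cut-set bound on the sum rate for a class of degraded Gaussian MARCs. Osmani-Bojd, Sahebalam and Hodtani [5, (27)] considered the reversely degraded MARC. They stated, without a converse proof, that its capacity region is the one achieved by a relay that ignores its observations.

### A. Our Motivation and Work

We ask how much a relay can contribute when it has no information about the messages that the destination lacks. This includes a receiver that adjusts its own front end using its past outputs.

With several sources there is room for a gain, because independent inputs become dependent once past outputs are given. The relay may then predict a relation among the coming inputs and set the channel to suit it. But the destination hears whatever is announced to the relay, and information announced in advance cannot be counted a second time. The sources should therefore tell the relay which symbol to send *and nothing else*, although no source knows that symbol.

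We do this with additive randomized encodings. They were introduced by Halevi, Ishai, Kushilevitz and Rabin [6], and constructed with statistical security for all functions by Bitansky, Erabelli, Garg and Ishai [7]. We make their length linear in the block length, and compress their sum by the method of Körner and Marton [8], so that the announcement wastes no rate.

The closest precedent we know is an example of Heidari, Shirani and Pradhan [9] for the three-user multiple-access channel (MAC) with feedback. There, one user learns the modulo sum of the others' codewords and matches it in the next block. Our example in Section IV-C uses the same device. Our main theorem covers every controlled channel, and hence nonlinear relay rules, for which privacy becomes the obstacle. Meng [10] obtains gains from an adaptive receiver in a mixed MAC, where there is an unknown state to learn. Our channels are memoryless and known.

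### B. Paper Organization

Section II gives the model and the cited tools. Section III proves the main theorem. Section IV proves (i)–(iv), and Section V concludes.

## II. PRELIMINARIES

### A. Notation

Bold letters collect the sources: $\mathbf X=(X_1,\dots,X_K)$. Its value at time $i$ is $\mathbf X_i$, and $X_{\mathcal S}=(X_k)_{k\in\mathcal S}$. Superscripts denote sequences. Logarithms are to base 2 unless stated otherwise.

### B. Reversely Degraded Multiple-Access Relay Channel

The messages $M_1,\dots,M_K$ are independent and uniform. Source $k$ sends a function of $M_k$, and the relay symbol $X_{R,i}$ is a function of $Y_R^{i-1}$. The destination decodes all messages from $Y_D^n$ with vanishing average error probability. The channel is memoryless, with
$$p(y_D,y_R|\mathbf x,x_R)=p(y_D|\mathbf x,x_R)\,p(y_R|y_D,x_R).$$
Channel alphabets are finite except in the Gaussian model. The sum capacity is denoted by $C$.

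If a relay rule is fixed on a frame of slots and restarted in each frame, a frame is one use of a memoryless MAC. By the MAC coding theorem [11], with input costs where needed, any independent frame inputs achieve a sum rate equal to their mutual information with the frame output, divided by the frame length.

### C. The Direct Region and the Cut-Set Bound

Let $\mathcal R_0$ be the set of rate tuples satisfying
$$\sum_{k\in\mathcal S}R_k\le I(X_{\mathcal S};Y_D|X_{\mathcal S^c},X_R,Q)\quad\text{for all }\mathcal S,\tag{1}$$
for some time-sharing variable $Q$ and sources independent given $(X_R,Q)$. This is the region of [5, (9), (27)], with time sharing allowed. It is achieved without listening, and its largest sum rate is
$$C_0=\max_{a,\ \prod_kp(x_k)}I(\mathbf X;Y_D|X_R=a).$$
The cut-set bound for independent sources [4, Proposition 1] uses instead the laws
$$p(x_1)\cdots p(x_K)\,p(x_R|\mathbf x).\tag{2}$$
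Let $\overline C$ be the maximum of $I(\mathbf X;Y_D|X_R)$ over (2).

**Lemma 1.** $C_0\le C\le\overline C$.

*Proof.* Put $\tilde Y=(Y_D,Y_R)$. Fano's inequality, memorylessness and reverse degradedness give
$$n\sum_kR_k-o(n)\le\sum_iI(\mathbf M;\tilde Y_i|\tilde Y^{i-1})=\sum_i\big[I(\mathbf X_i;Y_{D,i}|X_{R,i})-I(\tilde Y^{i-1};\tilde Y_i|X_{R,i})\big].\tag{3}$$
Each $(\mathbf X_i,X_{R,i})$ has a law of the form (2). ∎

The subtracted term explains the need for privacy. To reach $\overline C$, the past must determine the relay symbol while revealing almost nothing more about the next output.

Every finitely supported law (2) can be written as
$$X_k=x_k(U_k),\qquad X_R=f(\mathbf U),\qquad U_1,\dots,U_K\text{ independent and finite}.\tag{4}$$
Take $U_k=X_k$ for $k\ge2$. Let $U_1$ consist of $X_1$ and an independent table whose entry at $\mathbf x$ has law $p(\cdot|\mathbf x)$. Then $f$ is a table lookup and depends only on the alphabets.

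### D. Two Cited Results

An *$\epsilon$-encoding* of a function $F(v_1,\dots,v_K)$ over an abelian group consists of independently randomized maps $e_k$, a decoder, and laws $\nu_a$ with the following properties. For every input $v$, the decoder recovers $F(v)$ from $\sum_ke_k(v_k)$ with error probability at most $\epsilon$. The law of this sum is within total variation distance $\epsilon$ of $\nu_{F(v)}$.

**Fact 1** [7]. Every function on a finite product set has, for every $\epsilon>0$, an $\epsilon$-encoding over some finite abelian group.

**Fact 2** [12]. Over every finite field $\mathbb F$ of square order, there are smooth projective absolutely irreducible curves whose genera tend to infinity and whose number of rational points, divided by the genus, tends to $\sqrt{|\mathbb F|}-1$.

### E. Special Classes of Reversely Degraded Channels

*1) Channels with an adder component:* Here $X_k=(X_k',X_k'')$ with $X_k'\in\mathbb Z_q$, and
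$$Y_R=\sum_kX_k'\bmod q,\qquad Y_D=(Y_R,Y),\qquad Y\sim W(\cdot|\mathbf X'',X_R),\tag{5}$$
where $W$ is an arbitrary finite channel. Let $\overline C_W$ be the maximum of $I(\mathbf X'';Y|X_R)$ over laws of the form (2).

*2) Gaussian channels with switched gains:* Here $\mathcal X_R$ is finite and
$$Y_D=\sum_kg_k(X_R)X_k+Z,\qquad Y_R=Y_D+Z_R.\tag{6}$$
All gains $g_k(a)$ are real and nonzero. The noises $Z\sim\mathcal N(0,1)$ and $Z_R\sim\mathcal N(0,\sigma^2)$ are independent, and each source has average power at most $P$.

Let $\overline C(P)$ be the supremum of $I(\mathbf X;Y_D|X_R,Q)$ over finitely supported laws that have the form (2) given $Q$ and satisfy $\mathbb EX_k^2\le P$. Taking $Q$ to be the time index in (3) gives $C(P)\le\overline C(P)$.

## III. MAIN THEOREM

**Theorem 1.** There is a constant $c_0$, depending only on $K$ and the alphabets of $W$, such that for every prime $q\ge2^{c_0}$ the sum capacity of (5) is
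$$C=\log q+\overline C_W.\tag{7}$$
Moreover, a rate tuple with $\min_kR_k\ge c_0$ is in the capacity region if and only if its sum is at most (7).

Thus the strictly causal relay achieves the value obtained by letting its symbol depend on all current source symbols.

### A. Announcing the Relay Symbols

We first obtain encodings of linear length. The construction combines packed secret sharing [13] on algebraic curves [14] with the amplification used in combiners [15]. To our knowledge, [7] also proceeds by amplifying a leaky encoding.

**Lemma 2.** Let $f:\mathcal U_1\times\dots\times\mathcal U_K\to\mathcal A$ be a function between finite sets. There are positive integers $b,d_0$ and, for a sequence of $L\to\infty$, independently randomized maps $\mathcal U_k^L\to\{0,\dots,b\}^{d_0L}$ with the following property. Let $\Sigma$ be the integer sum of their outputs and let $A_i=f(\mathbf U_i)$. For any law of $\mathbf U^L$, the sequence $A^L$ can be decoded from $\Sigma$ with error probability $o(1)$, and $I(\mathbf U^L;\Sigma|A^L)=o(1)$.

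*Proof.* *Step 1: a base encoding.* Fix a field $\mathbb F$ of square order with $|\mathbb F|\ge|\mathcal A|$ and $\sqrt{|\mathbb F|}>4K+6$. Regard $\mathcal A$ as a subset of $\mathbb F$. Consider
$$F=z+\sum_{\mathbf u}f(\mathbf u)\prod_{k=1}^Ks_{k,u_k},$$
where source $k$ holds the field elements $(s_{k,u})_{u\in\mathcal U_k}$ and source 1 also holds $z$. Let $\mathcal V$ be the domain of $F$, and put $\tau=1/(8K+6)$ and $\epsilon=\tau/|\mathcal V|$.

Fact 1 gives an $\epsilon/2$-encoding of $F$ over a group $\prod_{j=1}^d\mathbb Z_{r_j}$. Represent coordinate $j$ by $0,\dots,r_j-1$. Let source 1 add $r_jN_j$ to it, with independent $N_j$ uniform on $\{0,\dots,M-1\}$. The integer sum determines the group sum. Each carry is less than $K$, so deleting the carries changes the law of the integer sum by at most $dK/M$ in total variation. For large $M$ we obtain an $\epsilon$-encoding over $\mathbb Z^d$, with outputs in some box $\{0,\dots,b\}^d$.

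Let $P_v$ be the law of its sum on input $v$. The pointwise minimum of $P_v$ over $v\in F^{-1}(a)$ has mass at least $1-|\mathcal V|\epsilon=1-\tau$. Hence there are probability laws $\tilde\nu_a,\rho_v$ with
$$P_v=(1-\tau)\tilde\nu_{F(v)}+\tau\rho_v.\tag{8}$$

*Step 2: sharing.* By Fact 2, for arbitrarily large $L$ there is a curve of genus $L$ with distinct rational points $O,\alpha_1,\dots,\alpha_L,\beta_1,\dots,\beta_N$, where $N=(4K+3)L$. Let $\mathcal L_j$ be the space of functions with no pole except one of order at most $4jL$ at $O$. We use three properties.

- Evaluation of $\mathcal L_1$ at any $2L$ of the points other than $O$ is surjective. Indeed, by Riemann–Roch, the space has dimension $3L+1$ and the kernel has dimension $L+1$.
- A product of $K$ elements of $\mathcal L_1$ lies in $\mathcal L_K$.
- Distinct elements of $\mathcal L_K$ agree at no more than $4KL$ of the $\beta_j$, so they differ at $3L$ or more.

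For each $u\in\mathcal U_k$, source $k$ independently draws $\phi_{k,u}$ uniformly from $\mathcal L_1$, subject to $\phi_{k,u}(\alpha_i)=1\{U_{k,i}=u\}$ for all $i$. Source 1 also draws $\psi$ uniformly from the elements of $\mathcal L_K$ vanishing at all $\alpha_i$. Then
$$\Phi=\psi+\sum_{\mathbf u}f(\mathbf u)\prod_k\phi_{k,u_k}\in\mathcal L_K,\qquad\Phi(\alpha_i)=A_i.$$
Let $v_j$ be the list of values of $\psi$ and the $\phi_{k,u}$ at $\beta_j$, so that $F(v_j)=\Phi(\beta_j)$. The sources apply the base encoding independently to $v_1,\dots,v_N$. Thus $d_0=(4K+3)d$.

*Step 3: correctness.* Given the $v_j$, the base decoders fail independently, each with probability at most $\tau$. Since $N\tau=L/2$, Chernoff's bound shows that more than $L$ fail with probability at most $e^{-L/6}$. Otherwise minimum-distance decoding recovers $\Phi$, and hence $A^L$.

*Step 4: privacy.* Generate the $N$ sums by (8), and let $\mathcal H$ be the set of indices at which the second component is used. This set is independent of $\mathbf U^L$ and of all the functions drawn above. Given $\mathcal H$, the sum $\Sigma$ can be generated from
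$$\Phi\quad\text{and}\quad\big(\phi_{k,u}(\beta_j)\big)_{k,u,\ j\in\mathcal H},$$
since these also determine $\psi(\beta_j)$ for $j\in\mathcal H$.

Given $\mathbf U^L$ and all the $\phi_{k,u}$, the function $\Phi$ is uniform among the elements of $\mathcal L_K$ with values $A_i$ at the $\alpha_i$. If $|\mathcal H|\le L$, surjectivity shows that the displayed values $\phi_{k,u}(\beta_j)$ are independent and uniform given $\mathbf U^L$. For such $\mathcal H$, the law of $\Sigma$ therefore depends on $\mathbf U^L$ only through $A^L$. Consequently
$$I(\mathbf U^L;\Sigma|A^L)\le I(\mathbf U^L;\Sigma|A^L,\mathcal H)\le e^{-L/6}L\sum_k\log|\mathcal U_k|.\qquad∎$$

The sum $\Sigma$ need not be uniform, so sending it directly could waste adder capacity. The next lemma removes this loss.

**Lemma 3.** For each $f$ as above there is a constant $c$ with the following property. Let $U_1,\dots,U_K$ be independent, let $A=f(\mathbf U)$, and let $Y\sim W(\cdot|\mathbf U,A)$ for a channel $W$ with finite or real output. For every $\delta>0$ there are arbitrarily large $n$, and numbers $t\in[c,cn]$, such that the following holds.

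For every prime $q\ge2^c$ and every $m$ with $m\log q\ge t$, there are independently randomized maps $E_k=E_k(U_k^n)\in\mathbb Z_q^m$ and a function $\hat A^n$ of $T=\sum_kE_k$ satisfying
$$\Pr(\hat A_i\ne A_i)\le\delta\quad\text{for all }i,\tag{9a}$$
$$H(T)\ge t-\delta n,\tag{9b}$$
$$I(\mathbf U^n;Y^n|T)\ge n\big(I(\mathbf U;Y|A)-\delta\big).\tag{9c}$$
Here the $\mathbf U_i$ are i.i.d., and $Y_i$ is drawn from $W(\cdot|\mathbf U_i,\hat A_i)$.

*Proof.* Put $c=d_0\log(Kb+1)+2$. Take $L$ large in Lemma 2, then $\ell$ large, and set
$$n=\ell L,\qquad t=\ell(H(\Sigma)+2).$$
Then $c\le t\le cn$. Encode the $\ell$ segments independently. Their sums $\Sigma^\ell$ are i.i.d., and distinct values remain distinct modulo $q$ because $q>Kb$.

All sources multiply their concatenated encodings by the same matrix over $\mathbb Z_q$ with $m$ rows. With probability tending to one, $\Sigma^\ell$ lies in a set of size at most $2^{t-\ell}$. A uniformly random matrix confuses two given vectors with probability $q^{-m}\le2^{-t}$. So for some matrix, $\Sigma^\ell$ is recovered from $T$ with error probability at most $\eta_\ell$, where $\eta_\ell\to0$ uniformly in $q,m$.

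Decoding each segment gives an arbitrarily small bound in (9a). Fano's inequality gives
$$H(T)\ge\ell H(\Sigma)-1-\eta_\ell cn=t-2n/L-1-\eta_\ell cn,$$
which proves (9b). Also,
$$I(\mathbf U^n;T|A^n)\le\ell\, I(\mathbf U^L;\Sigma|A^L)\le\delta n/2.$$

Let $G_i=\mathbf U_i$ if $\hat A_i\ne A_i$, and let $G_i$ be blank otherwise. The error probability is arbitrarily small, so we may assume $H(G^n)\le\delta n/2$. From $(T,G^n)$ we recover $A^n$. Form $\bar Y^n$ by keeping $Y_i$ where $G_i$ is blank, and redrawing it from $W(\cdot|G_i,f(G_i))$ elsewhere. Given $(\mathbf U^n,T)$, its law is $\prod_iW(\cdot|\mathbf U_i,A_i)$. Therefore
$$\begin{aligned}I(\mathbf U^n;Y^n|T)+H(G^n)&\ge I(\mathbf U^n;\bar Y^n,A^n|T)\ge I(\mathbf U^n;\bar Y^n|A^n,T)\\&\ge nI(\mathbf U;Y|A)-I(\mathbf U^n;T|A^n).\end{aligned}$$
This proves (9c). ∎

### B. Proof of the Theorem

*Converse:* We have $I(\mathbf X;Y_D|X_R)\le\log q+I(\mathbf X'';Y|X_R)$. Now apply Lemma 1.

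*Random codebook generation:* Write a law attaining $\overline C_W$ in the form (4). Apply Lemma 3 to $f$ and to $W$, viewed as a channel from $(\mathbf U,A)$. Set $c_0=c+1+\log|\mathcal Y|$.

Fix $\delta\in(0,1)$, take $n\ge(\log q)/\delta$, and put $m=\lceil t/\log q\rceil\le n$. A codeword of source $k$ consists of $B$ independent copies of
$$\big(E_k(U_k^n),\ X_k''^{\,n}\big),\qquad X''_{k,i}=x_k(U_{k,i}).$$
The randomness of $E_k$ is drawn as part of the codebook, so the encoders are deterministic.

*Encoding:* We use $B+1$ blocks of $n$ slots, as in Table I.

1) *Sources:* The $j$th copy of $E_k$ occupies $m$ adder slots in block $j$. The associated sequence $X_k''^{\,n}$ is sent in block $j+1$.

2) *Relay:* After hearing $T(j)=\sum_kE_k(j)$ in block $j$, it sends $\hat A^n(T(j))$ in block $j+1$.

TABLE I: Encoding Strategy

| Input | Block 1 | Block 2 | $\cdots$ | Block $B+1$ |
|---|---|---|---|---|
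| $X_k'$, first $m$ slots | $E_k(1)$ | $E_k(2)$ | $\cdots$ | fixed |
| $X_k'$, other slots | extra data | extra data | $\cdots$ | fixed |
| $X_k''$ | fixed | $X_k''^{\,n}(1)$ | $\cdots$ | $X_k''^{\,n}(B)$ |
| $X_R$ | fixed | $\hat A^n(T(1))$ | $\cdots$ | $\hat A^n(T(B))$ |

*Decoding and error analysis:* The destination sees $B$ uses of a memoryless MAC with inputs $(E_k,X_k''^{\,n})$ and output $(T,Y^n)$. As $B\to\infty$, the MAC coding theorem achieves a tuple $(r_k)$ with
$$n\sum_kr_k=I(\mathbf E,\mathbf X''^{\,n};T,Y^n)\ge H(T)+I(\mathbf U^n;Y^n|T)\ge t+n(\overline C_W-2\delta).$$
This mutual information is at most $m\log q+n\log|\mathcal Y|\le nc_0$, so every $r_k\le c_0$.

The other $n-m$ adder slots can be divided among the sources in any proportions. They supply the additional sum rate
$$\rho=(1-m/n)\log q\ge\log q-t/n-\delta.$$
Hence $\rho+\sum_kr_k\ge\log q+\overline C_W-3\delta$, which proves (7).

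Finally, suppose all $R_k\ge c_0$ and their sum is at most (7). The numbers $R_k-r_k$ are nonnegative and sum to at most $\rho+3\delta$. Thus an achievable tuple lies within $3\delta$ of $(R_k)$. Let $\delta\to0$. ∎

## IV. RESULTS OF THE THEOREM AND ITS METHOD

### A. The High-Power Sum Capacity of the Gaussian Channel

The Gaussian channel needs no separate adder. At high power, one slot can carry the announcement for a long frame.

**Theorem 2.** In (6), fix the gains and $\sigma\ge0$, and put $\kappa=1/\min_a\|g(a)\|^2$. Then
$$\lim_{P\to\infty}\big[C(P)-\tfrac12\log P\big]=\lim_{P\to\infty}\big[\overline C(P)-\tfrac12\log P\big]=\Gamma,$$
where
$$\Gamma=\sup_{P_0>0}\big[\overline C(P_0)-\tfrac12\log(P_0+\kappa)\big]<\infty.$$

*Proof.* Cauchy–Schwarz gives $\overline C(P_0)\le\frac12\log(1+KP_0\max_a\|g(a)\|^2)$, so $\Gamma$ is finite. Both upper limits are at most $\Gamma$ by its definition. It remains to prove achievability.

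Fix $P_0$ and a law admissible for $\overline C(P_0)$. Suppose first that $Q$ is constant. Write the law as in (4), and let $I^*=I(\mathbf X;Y_D|X_R)$. Apply Lemma 3 to the channel with output
$$S\sim\mathcal N\Big(\sum_kg_k(a)x_k(u_k),\ \kappa\|g(a)\|^2\Big).$$
Take $m=1$ and, by Bertrand's postulate, a prime $q$ with $t\le\log q\le t+1$. These choices do not depend on $P$.

The displayed variance is at least 1, so $h(S|A)\ge I^*+h(Z)$. When the relay uses $\hat A^n(T)$, (9a) and (9c) give
$$\begin{aligned}h(S^n|T)&=I(\mathbf U^n;S^n|T)+\sum_i\mathbb E\,\tfrac12\log\big(2\pi e\kappa\|g(\hat A_i)\|^2\big)\\&\ge n\big(I^*+h(Z)-c_1\delta\big),\end{aligned}\tag{10}$$
where $c_1$ depends only on the gains. We use a frame with slots $0,1,\dots,n$.

*Slot 0.* The relay sends a fixed symbol $a_0$. Put $\gamma=\min_k|g_k(a_0)|$ and $\mu=\gamma\sqrt P/q$. Regard $E_k$ as an integer in $[0,q-1]$. Source 1 sends $\mu(E_1+V_0)/g_1(a_0)$, with an independent $V_0$ uniform on $[0,1]$. Every other source sends $\mu E_k/g_k(a_0)$. These inputs have magnitude at most $\sqrt P$, and
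$$Y_{D,0}=\mu(J+V_0)+Z_0,\qquad J=\sum_kE_k\in\mathbb Z.$$
Here $T=J\bmod q$ and $H(J|T)\le\log K$. By (9b),
$$I(\mathbf X_0;Y_{D,0})\ge H(J)+\log\mu-h(Z)\ge\tfrac12\log P+\log\gamma-h(Z)-1-\delta n.\tag{11}$$
The relay takes $\hat J$ to be the element of $\{0,\dots,K(q-1)\}$ nearest to $Y_{R,0}/\mu-\frac12$. As $P\to\infty$, we have $\Pr(\hat J\ne J)\to0$. The destination can estimate $J$ in the same way, so $H(J,\hat J|Y_{D,0})\to0$.

*Slots $1,\dots,n$.* The relay sends $\hat A^n(\hat J\bmod q)$. The sources send
$$X_{k,i}=\lambda\big(x_k(U_{k,i})+\sqrt\kappa\,V_{k,i}\big),\qquad\lambda^2=P/(P_0+\kappa),$$
with independent standard Gaussian $V_{k,i}$. Thus $Y_{D,i}=\lambda S_i+Z_i$. Given $J$, the pair $(Y_{D,0},\hat J)$ is independent of these inputs. Writing $\mathbf X_0^n$ for all frame inputs, we get
$$\begin{aligned}I(\mathbf X_0^n;Y_D^n|Y_{D,0})&\ge h(Y_D^n|J,\hat J)-nh(Z)-H(J,\hat J|Y_{D,0})\\&\ge n\log\lambda+h(S^n|J,\hat J)-nh(Z)-o(1).\end{aligned}\tag{12}$$
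For each value of $(J,\hat J)$, the law of $S^n$ is a finite Gaussian mixture that does not depend on $P$. Hence $h(S^n|J,\hat J)$ converges to the value of $h(S^n|J)$ for a relay that knows $J$. That value is at least $h(S^n|T)-\log K$.

By (10)–(12), the mutual information of a frame is at least
$$\frac{n+1}2\log P+n\Big[I^*-\tfrac12\log(P_0+\kappa)-(c_1+1)\delta\Big]-c_2-o(1),$$
where $c_2$ depends only on $K$ and the gains.

For general $Q$, build one such scheme for each of its values, with the same $\lambda$. Time-share so that the fractions of data slots follow the law of $Q$. The average power in the data slots is at most $\lambda^2(P_0+\kappa)=P$. Let $P\to\infty$, then let the frame lengths grow, and then let $\delta\to0$. Taking the supremum over laws and $P_0$ finishes the proof. ∎

### B. A Relay That Only Flips Signs

Let $\mathcal X_R=\{\pm1\}^K$ and $g(a)=a$ in (6). Without listening, the sum capacity is $\frac12\log(1+KP)$. Fully cooperating sources would achieve $\frac12\log(1+K^2P)=\frac12\log P+\log K+o(1)$.

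**Theorem 3.** For this channel:

(a) $\Gamma\ge\log K-1.07$ for every $K$, and $\Gamma=\log K-\frac12\log\frac{\pi e}2+o(1)$ as $K\to\infty$.

(b) If $K=2$ and $\sigma=0$, then $C(P)>\frac12\log(1+2P)$ for every $P>0$.

*Proof of (a).* Let the $X_k$ be uniform on $\{\pm\sqrt{P_0}\}$. Let $\mathbf B\in\{\pm1\}^K$ be independent of them, with $\sum_kB_k$ uniform on its $K+1$ values. Put $X_R=(B_k\operatorname{sgn}X_k)_k$. Then $Y_D=\sqrt{P_0}\sum_kB_k+Z$ is independent of $X_R$. By Poisson summation, its density is at most
$$\frac{\vartheta}{2(K+1)\sqrt{P_0}},\qquad\vartheta=\sum_{j\in\mathbb Z}e^{-\pi^2j^2/(2P_0)}.$$
Since $\kappa=1/K$, it follows that
$$\Gamma\ge\log(K+1)-\tfrac12\log\frac{\pi e}2-\log\vartheta-\tfrac12\log\Big(1+\frac1{KP_0}\Big).$$
Taking $P_0=1$, for which $\vartheta<1.015$, gives the first claim. Taking $P_0=K^{-1/2}$ gives the lower bound in the second.

For the upper bound, condition on $Q$ and put $s^2=1+\sum_k\mathbb EX_k^2$. By independence, $\sum_k|X_k|$ has mean at most $\sqrt K s$ and variance at most $s^2$. Hence $\mathbb E(|Y_D|-\sqrt Ks)^+\le2s$. Comparison with the density proportional to $\exp\big(-(|y|-\sqrt Ks)^+/(K^{1/4}s)\big)$ gives
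$$h(Y_D)\le\log\big(2s(\sqrt K+K^{1/4})\big)+2K^{-1/4}\log e.$$
The average of $\log s$ over $Q$ is at most $\frac12\log(1+KP)$. Subtract $h(Z)+\frac12\log P$ and let $P\to\infty$.

*Proof of (b).* We use nats and frames of two slots, with outputs $Y_1,Y_2$. In the first slot, $X_{k,1}\sim\mathcal N(0,P)$ and the relay sends $(1,1)$. Given $X_{k,1}$, let $X_{k,2}$ have density
$$\varphi_P(x)\big(1+\cos(\omega X_{k,1})\operatorname{sgn}x\big),$$
where $\varphi_P$ is the $\mathcal N(0,P)$ density and $\omega>0$. Its power is $P$. Define
$$\xi(y)=\mathbb E[\cos\omega X_{1,1}\,|\,Y_1=y],\qquad\zeta(y)=\mathbb E[\cos\omega X_{1,1}\cos\omega X_{2,1}\,|\,Y_1=y].$$
In the second slot the relay sends $(1,\operatorname{sgn}\zeta(Y_1))$, with $\operatorname{sgn}0=1$.

Given $Y_1=y$, the second-slot inputs have density
$$\varphi_P(x_1)\varphi_P(x_2)\big[1+\xi(y)(\operatorname{sgn}x_1+\operatorname{sgn}x_2)+\zeta(y)\operatorname{sgn}(x_1x_2)\big].$$
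Thus $\mathbb E[Y_2^2|y]=2P+1+4P|\zeta(y)|/\pi$. By data processing and the $\chi^2$ bound, the divergence of the conditional law of $Y_2$ from $\mathcal N(0,2P+1)$ is at most $(2|\xi(y)|+|\zeta(y)|)^2$. With $v=2P/(2P+1)$, we obtain
$$h(Y_2|Y_1)-h(Y_1)\ge\frac v\pi\,\mathbb E|\zeta|-8\,\mathbb E\xi^2-2\,\mathbb E\zeta^2.\tag{13}$$

Given $Y_1=y$, the sum and difference of the first-slot inputs are independent, with laws $\mathcal N(vy,v)$ and $\mathcal N(0,2P)$. Putting $\theta=e^{-\omega^2v/2}$, we find
$$\xi(y)^2\le\theta^{P+1},\qquad\zeta(y)=\tfrac12\theta\cos(\omega vy)+\tfrac12\theta^{2P+1}.$$
Since $\mathbb E|\cos\omega vY_1|\ge\mathbb E\cos^2\omega vY_1\ge\frac12$, the right side of (13) is at least
$$\frac v\pi\Big(\frac\theta4-\frac{\theta^{2P+1}}2\Big)-8\theta^{P+1}-2\theta^2.$$
This is positive for large $\omega$. The achievable sum rate $\frac12[h(Y_1)+h(Y_2|Y_1)]-h(Z)$ then exceeds $\frac12\ln(1+2P)$. ∎

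### C. The Largest Possible Gain

**Theorem 4.** Every finite reversely degraded MARC satisfies $C\le KC_0$, and no smaller factor is valid for all such channels.

*Proof.* As in (3),
$$nR_k-o(n)\le I\big(M_k;\tilde Y^n\,\big|\,(M_j)_{j\ne k}\big)\le\sum_iI\big(X_{k,i};Y_{D,i}\,\big|\,(X_{j,i})_{j\ne k},X_{R,i}\big)\le nC_0.$$

For sharpness, take (5) with $X_k'',X_R\in\mathbb Z_q$. Let $Y=(X_1'',\dots,X_{K-1}'')$ if $\sum_kX_k''=X_R$, and let $Y$ be the zero vector otherwise. Each source sends a fresh symbol on the adder and repeats it on $X_k''$ in the next slot. The relay repeats its last observation. The destination learns $K-1$ of the symbols and the sum of all $K$. Hence $C=K\log q=\log|\mathcal Y_D|$.

Now fix $X_R=a$ and independent inputs $X_k''$ with laws $p_k$. The output $Y$ is a function of the variable that equals $\mathbf X''$ when $\sum_kX_k''=a$ and is blank otherwise. Since $p\log(1/p)<1$,
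$$H(Y)\le1+\sum_k\sum_xp_k(x)\log\frac1{p_k(x)}\,\Pr\Big(\sum_{j\ne k}X_j''=a-x\Big)\le K+1.$$
So $C_0\le\log q+K+1$, and $C/C_0\to K$ as $q\to\infty$. ∎

### D. When the Direct Region Is the Capacity Region

**Theorem 5.** (a) If a finite reversely degraded MARC satisfies $p(y_R|\mathbf x,x_R)=\prod_k\chi_k(x_k,x_R,y_R)$ for nonnegative functions $\chi_k$, then its capacity region is $\mathcal R_0$.

(b) Suppose a finite channel $V(y_R|\mathbf x')$ is not of the form $\prod_k\chi_k(x_k',y_R)$. Then some finite reversely degraded MARC with inputs $X_k=(X_k',X_k'')$, whose relay hears $\mathbf X'$ through $V$, has $C>C_0$.

*Proof of (a).* This is the conditional independence argument familiar from dependence balance [16]. By the factorization, the messages are independent given $Y_R^{i-1}$, which also determines $X_{R,i}$. Moreover,
$$n\sum_{k\in\mathcal S}R_k-o(n)\le\sum_iI(M_{\mathcal S};\tilde Y_i|M_{\mathcal S^c},\tilde Y^{i-1})\le\sum_iI(X_{\mathcal S,i};Y_{D,i}|X_{\mathcal S^c,i},Y_R^{i-1}).$$
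This gives (1) with $Q=(i,Y_R^{i-1})$ and $i$ uniform.

*Proof of (b).* For uniform $\mathbf X'$, let $\pi$ be the law of $Y_R$ and let $\mu_y$ be the posterior of $\mathbf X'$. Discard outputs of probability zero. By assumption, some $\mu_y$ is not a product law. Let $\mu_y^\epsilon$ be the mixture of $\mu_y$ with weight $1-\epsilon$ and the uniform law with weight $\epsilon$. Put
$$\Delta_y=\min_{\nu\text{ product}}D(\nu\|\mu_y^\epsilon).$$
Product laws form a closed set. By Pinsker's inequality, we can therefore fix $\epsilon>0$ so small that
$$\Delta:=\sum_y\pi(y)\Delta_y+\log(1-\epsilon)>0.$$

Take $\mathcal X_R=\mathcal Y_R$. Give source $k$ an additional input $U_k\in\mathcal X_k'$, and give source 1 a further input $S\in\mathbb Z_M$. Define
$$r(\mathbf x',\mathbf u,a)=\log\mu_a^\epsilon(\mathbf u)+\Delta_a-D\big(V(\cdot|\mathbf x')\|\pi\big).$$
Choose $\beta$ and $M$ so that $0\le\beta-r\le\log M$ everywhere. Let $Y_D=(Y_R,\mathbf U,S+Z)$. Given the inputs, the noise $Z\in\mathbb Z_M$ is independent of $Y_R$, and its law depends only on $(\mathbf x',\mathbf u,x_R)$ and has entropy $\beta-r(\mathbf x',\mathbf u,x_R)$.

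For a fixed relay symbol $a$ and independent sources, subadditivity of entropy gives
$$I(\mathbf X;Y_D|X_R=a)\le\log M-\beta-D(P_{Y_R}\|\pi)+\Delta_a-D(P_{\mathbf U}\|\mu_a^\epsilon)\le\log M-\beta.$$
Thus $C_0\le\log M-\beta$.

Now let the $\mathbf X_i'$ and $S_i$ be independent and uniform, and set $\mathbf U_{i+1}=\mathbf X_i'$ and $X_{R,i+1}=Y_{R,i}$. Up to bounded end effects,
$$H(Y_D^n)=n\big[H(\mathbf X',Y_R)+\log M\big],\qquad H(Y_D^n|\mathbf X^n)=n\big[H(Y_R|\mathbf X')+\beta-\mathbb Er\big].$$
Since $\mu_y^\epsilon\ge(1-\epsilon)\mu_y$, we have
$$\mathbb Er\ge\Delta-H(\mathbf X'|Y_R)-I(\mathbf X';Y_R)=\Delta-H(\mathbf X').$$
Therefore $C\ge\log M-\beta+\Delta>C_0$. ∎

In the example of Theorem 4, replacing the relay's observation by a constant leaves $p(y_D|\mathbf x,x_R)$ unchanged. By Theorem 5(a), it lowers the sum capacity to $C_0$. Hence no other choice of admissible input laws can make [5, (27)] valid for all reversely degraded MARCs.

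## V. CONCLUSION

A reversely degraded relay can multiply the sum capacity of $K$ sources by a factor arbitrarily close to $K$. Privately announcing its symbols attains the cut-set bound on the sum rate, exactly for channels with a sufficiently large prime adder and in the high-power limit for the Gaussian channels (6). The direct region remains the capacity region when the channel to the relay factorizes. We have not determined the smallest sufficient adder, the rate of convergence in Theorem 2, or the capacity region of (5) near its coordinate hyperplanes.

## REFERENCES

[1] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[2] G. Kramer and A. J. van Wijngaarden, "On the white Gaussian multiple-access relay channel," *Proc. ISIT*, 2000.

[3] G. Kramer, M. Gastpar and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, 2005.

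[4] L. Sankar, N. B. Mandayam and H. V. Poor, "On the sum-capacity of degraded Gaussian multiaccess relay channels," arXiv:0804.0385.

[5] M. Osmani-Bojd, A. Sahebalam and G. A. Hodtani, "A general achievable rate region for multiple-access relay channels and some certain capacity theorems," arXiv, Aug. 2011.

[6] S. Halevi, Y. Ishai, E. Kushilevitz and T. Rabin, "Additive randomized encodings and their applications," *Proc. CRYPTO*, 2023.

[7] N. Bitansky, S. Erabelli, R. Garg and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," Cryptology ePrint Archive, 2025/1442.

[8] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[9] M. Heidari, F. Shirani and S. S. Pradhan, "On the necessity of structured codes for communications over MAC with feedback," *Proc. ISIT*, 2017.

[10] X. Meng, "Capacity of a mixed multiple-access channel with causal observation," arXiv:2609.22391.

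[11] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011, ch. 4.

[12] A. Garcia and H. Stichtenoth, "A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vladut bound," *Invent. Math.*, 1995.

[13] M. Franklin and M. Yung, "Communication complexity of secure computation," *Proc. STOC*, 1992.

[14] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," *Proc. CRYPTO*, 2006.

[15] D. Harnik, Y. Ishai, E. Kushilevitz and J. B. Nielsen, "OT-combiners via secure computation," *Proc. TCC*, 2008.

[16] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.
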